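# Sharp limits on the duration of cyclic-stress accelerated tests under Miner's rule and arbitrary heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An accelerated life test should predict reliability over a mission much longer than the test. The usual prediction rests on a stress-life relationship shared by all units, which a subpopulation with another failure mechanism violates. This paper determines how short the test can be when inference must be valid for every population of units obeying Miner's rule. Each of $K$ units may spend a fraction $h\to0$ of the mission time at the use condition, and time at the elevated stress is not charged. If $Kh^{2k-1}\to\infty$ and $Kh^{2k+1}\to0$, the best confidence interval for the probability of failure during the mission is asymptotically the range allowed by $k$ conditional moments of the damage rate. This holds when the true population has a positive continuous conditional lifetime density and a damage rate with finite moments. The optimum is over all adaptive loadings, and it is attained with $k+1$ inspections per unit and finite-sample coverage. For such a population with $m$ distinct acceleration factors, consistent intervals exist if and only if $Kh^{4m-1}\to\infty$. The condition becomes $Kh^{4m}\to\infty$ when each unit keeps one duty fraction and the phase of failure is not recorded. Under the log-normal cumulative exposure model, with $h$ polynomially small and above these thresholds, the optimal lengths have order $(Kh^3)^{-1/4}$ and $(Kh^4)^{-1/4}$, respectively.

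**Keywords:** Accelerated life testing; Cyclic-stress loading; Miner's rule; Interval monitoring; Honest confidence intervals; Moment problem.

**MSC 2020:** 62N05, 62G15, 62G35, 62K05, 44A60

## 1 Introduction

The lifetime of a reliable product is usually too long to be observed under normal use. Accelerated life testing (ALT) raises the stress and carries the results back to the use condition through a stress-life relationship; see Nelson (1990) and Escobar and Meeker (2006). This last step is hard to check. Units that look ordinary at high stress may respond differently when the stress is lowered, and those units may be the ones that fail in service.

In cyclic-stress ALT (CyALT), the load alternates between a floor and a ceiling. Jaenada, Pardo and Prajapat (2026a) proposed density power divergence estimators for interval-monitored CyALT with log-normal lifetimes. Jaenada, Pardo and Prajapat (2026b) built Wald-type and Rao-type tests on these estimators, partly to resist heterogeneous units and subpopulations with another failure mechanism. Their tests concern the parameters of a log-linear relationship, from which reliability in use is extrapolated. We ask instead for tests on that reliability itself which keep their level under any amount of heterogeneity, and we ask how long the experiment must then be.

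Several authors have weakened the extrapolation model. DeGroot and Goel (1979) studied partially accelerated tests, in which a unit experiences both the use condition and a higher stress. Bagdonavičius and Nikulin (2002) gave nonparametric estimators for a plan that steps down from high stress to the use condition, with no specified stress-life relationship. Both approaches assume an acceleration factor common to all units. Schmoyer (1986) and Hu, Plante and Tang (2012) obtained nonparametric confidence bounds by restricting the way failure depends on stress. Brathovde et al. (2024) examined the meaning of acceleration factors under heterogeneous effects, and Martín (2026) developed goodness-of-fit tests for the cumulative exposure model.

Heterogeneous acceleration leads to a regression with random coefficients. Beran and Hall (1992) estimated coefficient distributions through their moments, and Hermann and Holzmann (2025) studied the identification of moments when the regressors have small support. Gaillac and Gautier (2022) obtained minimax rates for smooth coefficient densities when the regressor has a fixed bounded range. In a short life test this range shrinks to zero, the experimenter may steer each unit adaptively, and we require validity with no smoothness or tail assumption. We know of no earlier result that determines the necessary duration in this setting.

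Our only structural assumption is that each unit accumulates damage linearly (Miner, 1945). Let $K$ be the number of units and $h\to0$ the fraction of the mission that each may spend at the use condition. Time at the ceiling is not charged. Under regularity and moment conditions on the true population, Theorem 6 shows that a test with
$$K^{-1/(2k-1)}\ll h\ll K^{-1/(2k+1)}$$
can certify what follows from $k$ conditional moments of the damage rate, and nothing more. In particular, if the units do share one acceleration factor but this is not assumed, reliability can be determined exactly when $1/h=o(K^{1/3})$. With two factors the condition is $1/h=o(K^{1/7})$. Theorem 9 gives the optimal interval length for log-normal lifetimes and polynomially small $h$.

The proofs draw on the duality theory of moment problems (Isii, 1962; Karlin and Studden, 1966) and on lower bounds by moment matching (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2020). Our design is a randomized version of the step-down plan mentioned above. A fourth-root rate, also obtained through positivity certificates, appears in the Gaussian two-groups model of Wang, Chai and Gao (2026).

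Section 2 describes the model and the experiments. Section 3 states the testing problem and an information bound. Section 4 treats general populations, and Section 5 treats log-normal lifetimes. Section 6 gives an illustration, and Section 7 discusses limitations. The longer proofs are in Appendix A.

## 2 Model, assumptions and test scenario

### 2.1 Model assumptions

The floor of the cycle is the use condition $s_0$, and the ceiling is an elevated stress. A unit has lifetime $U\in(0,\infty)$ at the ceiling and $T\in(0,\infty]$ at the use condition. Time at the use condition is measured in missions. Time at the ceiling has its own unit, which may be far shorter. Write
$$Y=1/T,\qquad W=U/T.$$
Thus $Y$ is the damage rate in use, and $1/W$ is the acceleration factor of the unit, up to the ratio of the two time units.

By Miner's rule, a unit that has spent total times $a$ at the ceiling and $b$ at the use condition still works if and only if
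$$\frac aU+\frac bT<1,\qquad\text{that is,}\qquad a+bW<U. \tag{1}$$

**Definition 1.** A *population* is any law $P$ of $(U,W)$ on $(0,\infty)\times[0,\infty)$. Its survival function is $S_P(a,b)=P(a+bW<U)$. It is *homogeneous* if $W$ is constant. It is *regular* if $W>0$ almost surely and, given $W=w$, the lifetime $U$ has a density $f(u\mid w)$ that is positive and continuous on $(0,\infty)^2$.

A homogeneous population follows the cumulative exposure model of Nelson (1980). We call it *log-normal* if $W\equiv w>0$ and $U$ is log-normal; this is the lifetime model of Jaenada et al. (2026b). Finite mixtures of log-normal populations are regular, as are nondegenerate bivariate log-normal laws of $(U,T)$. Regularity is never needed for the validity of our procedures.

### 2.2 Test scenario

The $K$ units are drawn independently from $P$. A *run* of length $t$ with duty fraction $\tau\in[0,1]$ moves a unit linearly from $(a,b)$ to $(a+\tau t,\ b+(1-\tau)t)$. For $0<\tau<1$ this is the averaged exposure used in CyALT, which is exact at the end of every cycle. Individual ceiling and floor phases are runs with $\tau=1$ and $\tau=0$.

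We consider two classes of experiments. In both, every unit must satisfy $b\le h$, where $h=h_K\le1$.

- **Class $\mathcal A$ (all adaptive loadings).** There are finitely many stages. At each stage a working unit and a run are chosen, using the past data and external randomization. The experimenter sees whether and when the unit fails during the run.
- **Class $\mathcal C$ (fixed duty fractions).** This is the subclass in which each unit keeps one duty fraction throughout. It covers cyclic tests whose lifetimes are counted in whole cycles.

Interval monitoring discards part of this information, so our lower bounds apply to it. Our procedures use only inspection results.

## 3 Testing hypotheses on reliability at the use condition

The quantity of interest is the probability of failure during the mission,
$$\psi(P)=P(T\le1)=P(Y\ge1).$$
A reliability demonstration tests
$$H_0:\psi\ge\psi_0\qquad\text{vs}\qquad H_1:\psi<\psi_0. \tag{2}$$
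Fix $\gamma\in(0,1/2)$. A test has level $\gamma$ if its rejection probability is at most $\gamma$ for every population satisfying $H_0$.

**Definition 2.** An interval $[\hat\psi^-,\hat\psi^+]$ is *honest* if, under every population $Q$, it contains $\psi(Q)$ with probability at least $1-\gamma$. A sequence of intervals is *consistent at $P$* if its length tends to zero in probability under $P$.

Given an honest interval, rejecting when $\hat\psi^+<\psi_0$ is a test of level $\gamma$. To treat both classes together, define the effective sample sizes
$$N_j=\begin{cases}Kh^{2j-1}&\text{in class }\mathcal A,\\ Kh^{2j}&\text{in class }\mathcal C,\end{cases}\qquad j=1,2,\dots \tag{3}$$

These quantities have a simple interpretation. The $j$th moment of the damage rate changes $S_P$ by an amount of order $h^j$. The sampling error is of order $K^{-1/2}$ in class $\mathcal C$. It falls to $(h/K)^{1/2}$ when failures at the floor are counted separately, because only a fraction of order $h$ of the units fail there. The next lemma shows that adaptation gives no further gain.

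**Lemma 3.** Let $P$ be regular and $0<a_1<a_2$. There are constants $\rho_0,C>0$, depending only on $P,a_1,a_2$, with the following property. Let $Q=P+D$ be a population such that $S_D=S_Q-S_P$ is continuously differentiable on $[0,\infty)\times[0,h]$, vanishes there for $a\notin[a_1,a_2]$, and satisfies
$$|\partial_aS_D|\le h\rho,\qquad|\partial_bS_D|\le\rho$$
for some $\rho\le\rho_0$. Then, for every experiment in the class, the Kullback–Leibler divergence between the laws of the data under $P$ and $Q$ is at most $CN_1\rho^2$.

*Proof.* See Appendix A. ∎

## 4 Tests for general populations

### 4.1 Moment bounds

Let $\mu$ be a law on $[0,\infty)$ with finite $k$th moment, and let $F\subset[0,\infty)$ be closed. Denote by $M_k(\mu,F)$ the supremum of $\nu(F)$ over all laws $\nu$ on $[0,\infty)$ with the same first $k$ moments as $\mu$. The following facts are classical, and we prove them in the form needed here.

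**Lemma 4.**

(i) $M_k(\mu,F)=\inf\int p\,d\mu$, where $p$ ranges over polynomials of degree at most $k$ with $p\ge1_F$ on $[0,\infty)$. Rational coefficients suffice.

(ii) Suppose $\mu(\{0\})=0$ and let $\delta>0$. There are a compact set $\Gamma\subset(0,\infty)$ and a finitely supported measure $\nu\ge0$ on $[0,\infty)$, with the same moments of orders $0,\dots,k$ as $\mu|_\Gamma$, such that $\nu(F)\ge M_k(\mu,F)-\delta$.

(iii) Suppose $\mu(\{0,1\})=0$. Then $M_k(\mu,[0,1])+M_k(\mu,[1,\infty))\ge1$, with equality if and only if $\mu$ has at most $k/2$ support points.

*Proof.* See Appendix A. ∎

Let $P_u$ be the law of $Y$ given $U=u$. When $E_PY^k<\infty$, define
$$\psi_k^+(P)=E\,M_k(P_U,[1,\infty)),\qquad \psi_k^-(P)=1-E\,M_k(P_U,[0,1]). \tag{4}$$
The integrands are measurable by Lemma 4(i). These are the Chebyshev–Markov bounds on $\psi$, given the law of $U$ and the first $k$ conditional moments of $Y$. For example,
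$$\psi_1^-=0,\qquad\psi_1^+=E\min\{1,E(Y\mid U)\}. \tag{5}$$

### 4.2 An interval-monitored design

Put $\eta=h/k$, $U_j=U-j\eta W$ and $\bar a=\exp\{(\ln K)^{2/3}\}$. Let $\omega$ be the density on $(0,\bar a)$ proportional to $(1+a)^{-2}$, so that $(1+a)^{-2}\le\omega(a)\le2$.

**Definition 5.** The *design of order $k$* assigns each unit independently, with equal probabilities, to one of three groups.

1. The unit is inspected after time $h$ at the use condition.
2. The unit is inspected after time $\bar a$ at the ceiling.
3. The unit spends a random time $X\sim\omega$ at the ceiling and then time $h$ at the use condition. It is inspected at the switch and after each further period $\eta$. This gives $I_j=1\{X<U_j\}$ for $j=0,\dots,k$.

In class $\mathcal C$, a unit of group 3 also draws $J$ uniformly from $\{0,\dots,k\}$. It is run at one duty fraction to the point $(X,J\eta)$ and inspected once, which gives $I_J$.

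No unit spends longer than $\bar a=K^{o(1)}$ at the ceiling. Let $\tilde U_j$ be $U_j$ clipped to $[0,\bar a]$. We call a function of the unit *observable* if it has the form
$$\Psi=\sum_{j=0}^kG_j(\tilde U_j)+\beta_11\{T\le h\}+\beta_21\{U>\bar a\}$$
with Lipschitz functions $G_j$. In the three groups, respectively, set
$$V=3\beta_11\{T\le h\},\qquad V=3\beta_21\{U>\bar a\},\qquad V=\frac3{\omega(X)}\sum_{j=0}^kG_j'(X)I_j.$$
In class $\mathcal C$, replace the last sum by $(k+1)G_J'(X)I_J$. Integration over the randomization gives
$$\Psi=\sum_jG_j(0)+E(V\mid U,W).$$

Suppose $|V|\le B$, and let $\bar V$ and $s^2$ be the mean and unbiased sample variance of $V$ over $n\ge2$ units. The empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4) shows that, for every population, $E\Psi$ is at most
$$\mathrm{UB}_\alpha(\Psi)=\sum_jG_j(0)+\bar V+\sqrt{\frac{2s^2\ln(2/\alpha)}n}+\frac{14B\ln(2/\alpha)}{3(n-1)} \tag{6}$$
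with probability at least $1-\alpha$. For fixed $\alpha$, the Chebyshev and Markov inequalities give
$$\mathrm{UB}_\alpha(\Psi)=E\Psi+O_P\big(\sqrt{EV^2/n}+B/n\big). \tag{7}$$
Hence any observable function satisfying $\Psi\ge1\{T\le1\}$ for every possible unit yields an honest upper bound on $\psi$.

### 4.3 Optimal intervals and tests

Each result below holds in class $\mathcal A$ and in class $\mathcal C$, with the corresponding $N_j$ from (3).

**Theorem 6.** Fix $k\ge1$ and let $h\to0$.

(a) If $N_k\to\infty$, the design of order $k$ yields honest intervals, constructed without knowledge of $P$, such that
$$\hat\psi^-\ge\psi_k^-(P)-o_P(1),\qquad\hat\psi^+\le\psi_k^+(P)+o_P(1)$$
for every population with $E_PY^k<\infty$. The associated test of (2) has power tending to one at $P$ if $\psi_0>\psi_k^+(P)$.

(b) Let $N_{k+1}\to0$, and let $P$ be regular with $E_PY^k<\infty$. For any experiments in the class, any honest intervals and any $\delta>0$,
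$$\liminf_{K\to\infty}P\{\hat\psi^-\le\psi_k^-(P)+\delta\}\ge1-\gamma,\qquad\liminf_{K\to\infty}P\{\hat\psi^+\ge\psi_k^+(P)-\delta\}\ge1-\gamma.$$
Every level-$\gamma$ test of (2) has asymptotic power at most $\gamma$ at $P$ if $\psi_0<\psi_k^+(P)$.

*Proof.* See Appendix A. ∎

The best limiting interval is therefore a step function of $\ln(1/h)/\ln K$. Lengthening the test between two consecutive thresholds does not improve this limit.

**Corollary 7.** Let $P$ be regular, with all moments of $Y$ finite, and let $h\to0$.

(a) If $W$ takes exactly $m$ values, honest intervals consistent at $P$ exist if and only if $N_{2m}\to\infty$. This means $Kh^{4m-1}\to\infty$ in class $\mathcal A$ and $Kh^{4m}\to\infty$ in class $\mathcal C$.

(b) If $W$ has infinite support and $h\le K^{-c_0}$ for some $c_0>0$, no honest intervals are consistent at $P$.

*Proof.* See Appendix A. ∎

**Remark 8.** Slight heterogeneity changes the threshold for consistency, but it widens the two-moment interval only slightly. Suppose that $f(u\mid w)\le\bar f$ and that $Y$ and $W$ have finite variances. For $d>0$, apply Chebyshev's inequality conditionally on $U$, on the event $|U-EW|>d$. This gives
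$$\psi_2^+-\psi_2^-\le P(|U-EW|\le d)+E\left[\frac{(W-EW)^2}{(U-EW)^2};\ |U-EW|>d\right]\le2\bar f\Big(d+\frac{\operatorname{Var}W}d\Big).$$
Thus $\psi_2^+-\psi_2^-\le4\bar f\sqrt{\operatorname{Var}W}$. If a fraction $\varepsilon$ of the units has other values of $W$, with bounded second moment, this width is $O(\sqrt\varepsilon)$.

## 5 Tests under log-normal lifetimes

Suppose now that the log-normal model is true, while validity is still required for every population.

**Theorem 9.** Let $h\le K^{-c_0}$ for some $c_0>0$, and let $N_2\to\infty$.

(a) The design of order 2 yields honest intervals whose length is $O_P(N_2^{-1/4})$ at every log-normal population.

(b) For every log-normal population $P$ and every $\delta>0$, there is $c>0$ such that honest intervals from any experiments in the class satisfy
$$\liminf_{K\to\infty}P\{\hat\psi^+-\hat\psi^-\ge cN_2^{-1/4}\}\ge1-2\gamma-\delta.$$

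*Proof.* See Appendix A. ∎

At a homogeneous population, the lower bounds cannot be avoided by using more stress levels.

**Corollary 10.** Suppose that any stress $s\ge s_0$ may be applied. Under $P$, let a unit have damage rate $r(s)/U$ per mission, where $r$ is increasing and $r(s_0)=w>0$. Consider adaptive piecewise constant loadings that keep each unit on test for total time at most $h$. Require validity over all populations that obey Miner's rule with damage rates increasing in the stress.

Then Theorem 6(b), the necessity in Corollary 7(a) and Theorem 9(b) hold at $P$, each under its own assumptions, with $N_j=Kh^{2j-1}$. They hold with $N_j=Kh^{2j}$ if each unit stays at one constant stress, or in one cyclic condition with averaged exposure.

*Proof.* Give a unit with parameters $(U,W)$ the increasing damage rate $\{W+r(s)-w\}/U$. This reproduces $P$ when $W\equiv w$, and the lifetime in use is $U/W$. Under a loading $s(\cdot)$, survival to time $t$ is the event (1) with
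$$a=\int_0^t\{r(s(v))-w\}\,dv,\qquad b=t\le h.$$
On these populations the experiment therefore belongs to class $\mathcal A$. Under the last restriction $a/b$ is constant for each unit, so the experiment belongs to class $\mathcal C$. ∎

**Remark 11.** If homogeneity is assumed, then $\psi=P(U\le w)$, and the use condition is needed only to estimate $w$. For log-normal lifetimes and polynomially small $h$, the pilot estimator in the proof of Theorem 9 does this as soon as $N_1\to\infty$. The passage from $h\gg K^{-1}$ to $h\gg K^{-1/3}$ in class $\mathcal A$ is the cost of verifying a common acceleration factor.

## 6 Application to the air-conditioner evaporator model

Jaenada et al. (2026b) use the pilot values $(\alpha_0,\alpha_1,\sigma)=(11.4565,-1.0684,0.156)$, where the log-scale at stress $s$ is $\alpha_0+\alpha_1s$. Their use profile spends equal times at stresses $0$ and $0.27$. We treat this whole profile as the condition $s_0$. The log-lifetime in use then has mean $11.302$, and a mission of $50{,}000$ cycles has $\psi\approx0.001$.

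Suppose that this model is exactly right. By (5),
$$\psi_1^+=E\min(1,1/T)\approx\exp(10.820-11.302+0.156^2/2)\approx0.625.$$
In class $\mathcal A$ with $K^{-1}\ll h\ll K^{-1/3}$, Theorem 6 shows that the smallest failure probability that can be certified is about $0.625$. With $h\gg K^{-1/3}$, every target above the true value can be certified with probability tending to one, using at most three inspections per unit. These statements are limits as $K\to\infty$, and they do not give sample sizes for a particular experiment.

## 7 Concluding remarks

Under Miner's rule, reliability in use can be tested without a lifetime family, a stress-life relationship or a bound on the proportion of atypical units. The available duration determines how many conditional moments of the damage rate can be learned. Separating failures at the floor from failures at the ceiling gains one power of $h$, and neither adaptation nor continuous monitoring improves the thresholds further.

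Coverage holds in finite samples, but optimality is asymptotic and the constants in our procedures have not been optimized. The positive results shorten the whole experiment only when the ceiling is severe enough for its time to be negligible. Recording errors and departures from Miner's rule are outside the model. We have not determined the exact limiting behaviour when some $N_k$ tends to a positive constant.

## Appendix A. Proofs

The positive constants $c$ and $C$ may change from line to line. They never depend on $K$, $h$ or the experiment. We write $P_W$ for the law of $W$.

### Proof of Lemma 3

Given the past of the experiment, the units are independent, and a working unit at $(a,b)$ has law $P$ conditioned on (1). During a run with duty fraction $\tau$, its hazard is $\lambda=p/S_P$, where
$$p=\int\{\tau+(1-\tau)w\}f(a+bw\mid w)\,P_W(dw).$$
Restrict $w$ to a compact subset of $(0,\infty)$ of positive probability. This shows that $p\ge c$ and $S_P\ge c$ on $[a_1,a_2]\times[0,1]$, uniformly in $\tau$.

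Under $Q$ the hazard is $z\lambda$, with
$$z=\frac{1+e/p}{1+S_D/S_P},\qquad e=-\{\tau\partial_a+(1-\tau)\partial_b\}S_D.$$
The assumptions give $|e|\le\rho(\tau h+1-\tau)$ and $|S_D|\le a_2h\rho$. Also $z=1$ outside the strip $a_1\le a\le a_2$. For small $\rho_0$ we have $z\ge1/2$ and $|S_D|/S_P\le1/2$, so
$$\lambda(z-1-\ln z)\le\lambda(z-1)^2\le C(e^2+h^2\rho^2\lambda).$$

The divergence contributed by a run is the $P$-expectation of the integral of $\lambda(z-1-\ln z)$ over the time during which the unit works. By the chain rule, these contributions add over stages.

Collect the runs of one unit. The expectation of $\int\lambda\,dt$ is its failure probability, which is at most one. By convexity,
$$\int e^2\,dt\le\rho^2\int(\tau h^2+1-\tau)1\{a\le a_2\}\,dt\le\rho^2(a_2h^2+h).$$
Summing over units gives the bound $CKh\rho^2$.

In class $\mathcal C$, we have $(1-\tau)/\tau=b/a\le h/a_1$ inside the strip. Hence $|e|\le C\tau h\rho$ and $\int e^2dt\le Ch^2\rho^2$. The total is then at most $CKh^2\rho^2$. ∎

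### Proof of Lemma 4

The vectors of first $k$ moments of laws on $[0,\infty)$ form a convex set $\mathcal M\subset\mathbb R^k$. The quantity $M_k(\cdot,F)$ is a concave function on $\mathcal M$. Let $\mathbf m$ be the moment vector of $\mu$.

If $\mathbf m$ is a boundary point, a supporting hyperplane gives a nonzero polynomial $p_*\ge0$ on $[0,\infty)$, of degree at most $k$, with $\int p_*d\mu=0$. In that case $\mu$ is carried by the zeros of $p_*$, of which at most $k/2$ are positive.

(i) The inequality $M_k\le\inf\int p\,d\mu$ is immediate. If $\mathbf m$ is interior, there is an affine function that dominates $M_k(\cdot,F)$ on $\mathcal M$ and equals it at $\mathbf m$. Evaluating this function at point masses gives a polynomial $p\ge1_F$ with $\int p\,d\mu=M_k(\mu,F)$.

If $\mathbf m$ is a boundary point, let $p_0$ interpolate $1_F$ at the distinct zeros of $p_*$ in $[0,\infty)$, with $\deg p_0<\deg p_*$. Fix $\delta>0$. Since $F$ is closed, $p_0+\delta\ge1_F$ near these zeros. Away from them, $(1+|p_0|)/p_*$ is bounded. Hence $p_0+\delta+\Lambda p_*\ge1_F$ for large $\Lambda$, and its integral is $\mu(F)+\delta$. This proves the equality. Rounding the coefficients upwards shows that rational ones suffice.

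(ii) If $\mathbf m$ is a boundary point, let $\Gamma$ be the support of $\mu$. Otherwise take $\Gamma=[1/n,n]$ with $n$ large. The moments of $\mu|_\Gamma/\mu(\Gamma)$ tend to $\mathbf m$, where the concave function $M_k(\cdot,F)$ is continuous.

In either case, choose a nearly optimal law for the normalized restriction and multiply it by $\mu(\Gamma)$. It can be taken finitely supported by the theorem of Richter (1957): the expectations of finitely many integrable functions, here $y,\dots,y^k$ and $1_F$, are reproduced by a finitely supported law.

(iii) Taking $\nu=\mu$ gives the inequality. Suppose that $\mu$ has support $y_1,\dots,y_m$ with $2m\le k$. Any law with the same moments integrates $\prod_i(y-y_i)^2$ to zero, so it is carried by these points. The moments then determine its weights, and it equals $\mu$. Equality follows.

Otherwise $\mathbf m$ is interior, so it is a convex combination, with positive weights, of the moment vector of the point mass at $1$ and another point of $\mathcal M$. Some law with moments $\mathbf m$ therefore has an atom at $1$, and the inequality is strict. ∎

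### Proof of Theorem 6(a)

Let $F$ be $[1,\infty)$ or $[0,1]$, and put $M(u)=M_k(P_u,F)$. We construct an upper confidence bound for $P(Y\in F)$ that has error probability at most $\gamma/2$ for every population and is at most $EM(U)+o_P(1)$. The first choice of $F$ gives $\hat\psi^+$, and the second gives $1-\hat\psi^-$.

*Step 1: polynomial majorants.* Consider the functions
$$q(u,w)=1+\sum_l\chi_l(u)\{p_l(w/u)-1\}+\delta\{1+\chi(u)w^k\}.$$
Here the sum is finite, $\delta>0$ is rational, and the $p_l$ are rational polynomials as in Lemma 4(i). The functions $\chi_l,\chi\in C_c^\infty(0,\infty)$ take values in $[0,1]$. The $\chi_l$ have disjoint supports, with union $\Gamma$, and $\chi=1$ near $\Gamma$.

Take these cutoffs from a fixed countable family that contains, for each compact set and each open neighbourhood of it, a function equal to one near the set and supported in the neighbourhood. There are then countably many $q$. Each satisfies $q\ge1_F(w/u)+\delta$ and can be written as
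$$q=1+\delta+\sum_{j=0}^k\phi_j(u)w^j,\qquad\phi_j\in C_c^\infty(0,\infty).$$
For $j<k$, the function $\phi_j$ is supported in $\Gamma$. Also $\phi_k\ge\delta\chi$, since the coefficient of $y^k$ in $p_l$ is nonnegative.

We claim that $\inf_qE_Pq\le EM(U)$. Fix $\varepsilon>0$. By Lemma 4(i), up to a null set of $U$ there is a countable measurable partition on whose $l$th cell $\int p_l\,dP_u\le M(u)+\varepsilon$. Choose compact subsets of finitely many cells with total probability at least $1-\varepsilon$. Let the $\chi_l$ approach their indicators, and then take $\delta$ small. Since $EY^k<\infty$, dominated convergence gives a function $q$ with $Eq\le EM(U)+3\varepsilon$.

*Step 2: observable versions.* Fix $q$, and let all its cutoffs be supported in $(0,u^*]$. Take $K$ large enough that $\bar a\ge u^*$. Define $g_0=\phi_0$ and
$$g_j(u)=\frac1{(j-1)!}\int_u^\infty(v-u)^{j-1}\phi_j(v)\,dv,\qquad j\ge1.$$
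Then $g_j^{(j)}=(-1)^j\phi_j$, and $g_j$ vanishes beyond $u^*$. With $\beta=\sum_j2^j\sup_{u\ge0}|g_j(u)|$, set
$$\Psi=1+\delta+\sum_{j=0}^k\eta^{-j}\sum_{i=0}^j(-1)^{j-i}\binom jig_j(\tilde U_i)+\beta\eta^{-k}1\{T\le h\}.$$
This function is observable, and $\Psi\ge1$ when $T\le h$. When $T>h$, that is, $U>k\eta W$, the integral formula for finite differences gives
$$\Psi=1+\delta+\sum_{j=0}^kW^j\,E_\Sigma\,\phi_j(U-\eta W\Sigma_j). \tag{8}$$
Here $\Sigma_j$ is a sum of $j$ independent uniform variables on $[0,1]$, and $E_\Sigma$ averages over these variables only.

*Step 3: $\Psi\ge1_F(Y)$ for every unit when $h$ is small.* We may assume $T>h$. If $U-t\eta W\notin\Gamma$ for every $t\in[0,k-1]$, the terms of (8) with $j<k$ vanish and $\Psi\ge1$.

Otherwise choose $t\in[0,k-1]$ with $U-t\eta W\in\Gamma$. Then
$$u^*\ge U-t\eta W>\eta W.$$
Hence $\phi_k(U-t'\eta W)\ge\delta$ for $t'\in[t,t+t_0]$, where $t_0\in(0,1]$ depends only on $q$. The probability that $\Sigma_k\in[t,t+t_0]$ is bounded below uniformly in $t\in[0,k-1]$. Therefore
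$$\Psi\ge1+cW^k-C(1+W)^{k-1}.$$
This is at least one when $W>W_0$, for some $W_0$ depending only on $q$. When $W\le W_0$, (8) gives $|\Psi-q|\le Ch\le\delta$ for small $h$. This proves the claim.

*Step 4: mean and variance.* If $hY\ge1/2$, then $|\Psi|\le Ch^{-k}\le CY^k$. If $hY<1/2$, the sum in (8) vanishes unless $U\le2u^*$, and then $W\le2u^*Y$. Thus $|\Psi|\le C(1+Y^k)$. Since $\Psi\to q$ pointwise, $E\Psi\to Eq$.

The statistic $V$ is bounded by $B=Ch^{-k}$. In class $\mathcal C$ this gives $EV^2/K\le C/N_k$.

In class $\mathcal A$, the terms of $V$ with $j\ge1$ in group 3 are multiples of $g_j'(X)\sum_i(-1)^{j-i}\binom jiI_i$. They vanish unless
$$X\le u^*\quad\text{and}\quad U(1-hY)\le X<U.$$
This set of positive values of $X$ has length at most $u^*hY$. Also $P(T\le h)\le hEY$. It follows that $EV^2\le Ch^{1-2k}$, so again $EV^2/K\le C/N_k$. In both classes $B/K\le C/N_k$. By (7), $\mathrm{UB}_\alpha(\Psi)\to Eq$ in probability for every fixed $\alpha$.

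*Step 5: one procedure for all populations.* Enumerate the majorants as $q_1,q_2,\dots$, with observable versions $\Psi_n$. Take the minimum of $1$ and the bounds $\mathrm{UB}_{\gamma2^{-n-1}}(\Psi_n)$, over those $n\le K$ for which $\Psi_n\ge1_F(Y)$ holds identically. This selection does not involve the data, so a union bound gives error probability at most $\gamma/2$. By Step 3, each fixed $n$ is eventually included. Steps 1 and 4 complete the proof. ∎

### Proof of Theorem 6(b)

Let $f_U$ be the density of $U$ and $M(u)=M_k(P_u,[1,\infty))$. Fix a small $\varepsilon>0$. For almost every $u$, we have $0<f_U(u)<\infty$, the law $P_u$ has a finite $k$th moment, and $u$ is a Lebesgue point of $f_U$ and $f_UM$.

For such $u$, apply Lemma 4(ii), substitute $w=uy$ and multiply by $f_U(u)$. We obtain a compact set $\Gamma_u\subset(0,\infty)$ and a finitely supported measure $\nu_u$ whose moments of orders $0,\dots,k$ equal those of
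$$\nu_u'(dw)=f(u\mid w)1_{\Gamma_u}(w)P_W(dw).$$
Moreover, $\nu_u([u,\infty))\ge f_U(u)\{M(u)-\varepsilon\}$.

Every sufficiently short closed interval $H$ with right endpoint $u$ satisfies
$$f(v\mid w)\ge(1-\varepsilon)f(u\mid w)\quad\text{on }H\times\Gamma_u,\qquad |H|\,\nu_u([u,\infty))\ge\int_Hf_U(M-2\varepsilon). \tag{9}$$
By Vitali's covering theorem, finitely many disjoint such intervals $H_l\subset(0,\infty)$, with right endpoints $u_l$, contain $U$ with probability at least $1-\varepsilon$.

Choose smooth functions $\chi_l$ supported in $H_l$, with $0\le\chi_l\le1-\varepsilon$ and $\int\chi_l\ge(1-2\varepsilon)|H_l|$. Put
$$D(dv,dw)=\sum_l\chi_l(v)\,dv\,(\nu_{u_l}-\nu'_{u_l})(dw). \tag{10}$$
This measure has total mass zero and does not depend on $K$. By (9), $Q=P+D$ dominates $\sum_l\chi_l(v)\,dv\,\nu_{u_l}(dw)$. Hence $Q$ is a population, and
$$\psi(Q)\ge(1-2\varepsilon)\{\psi_k^+(P)-3\varepsilon\}.$$

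Write $\bar\chi_l(y)=\int_y^\infty\chi_l$. Then
$$S_D(a,b)=\sum_l\int\bar\chi_l(a+bw)\,(\nu_{u_l}-\nu'_{u_l})(dw).$$
The signed measures have compact support and annihilate polynomials of degree at most $k$. So, for small $h$, the function $S_D$ vanishes when $a$ lies outside a fixed compact subinterval of $(0,\infty)$. Taylor expansion of $\chi_l(a+bw)$ in $w$, to degrees $k$ and $k-1$ respectively, gives
$$|\partial_aS_D|\le Ch^{k+1},\qquad|\partial_bS_D|\le Ch^k. \tag{11}$$

By Lemma 3, the divergence is at most $CN_1h^{2k}=CN_{k+1}\to0$. Pinsker's inequality shows that the total variation distance between the laws of the data tends to zero. Coverage, or level, under $Q$ now gives the statements about $\hat\psi^+$ and about tests, on taking $\varepsilon$ small.

For $\hat\psi^-$, repeat the construction with $F=[0,1]$ and intervals whose left endpoint is $u$. It gives
$$Q(Y\le1)\ge(1-2\varepsilon)\{1-\psi_k^-(P)-3\varepsilon\}.$$
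Since $Q(U=W)=0$, we have $\psi(Q)=1-Q(Y\le1)$, and the same argument applies. ∎

### Proof of Corollary 7

By regularity, for almost every $u$ the law $P_u$ has as many support points as $P_W$ and has no atom at $0$ or $1$. Lemma 4(iii) shows that $\psi_k^-(P)=\psi_k^+(P)$ if and only if $W$ takes at most $k/2$ values. Theorem 6(a), with $k=2m$, proves sufficiency in (a).

For necessity in (a), take $k=2m-1$ and pass to a subsequence on which $N_{k+1}$ is bounded. For (b), take any $k$ with $N_{k+1}\to0$. In both cases $\psi_k^-(P)<\psi_k^+(P)$. The preceding proof therefore supplies a measure $D$ of the form (10) with
$$\Delta=\psi(P+D)-\psi(P)\ne0.$$

For $t\in(0,1]$, the measure $Q=P+tD$ is a population. By (11) and Lemma 3, its divergence is at most $Ct^2N_{k+1}$. Fix $t$ so small that the total variation distance is eventually at most $(1-2\gamma)/2$. Under $P$, an honest interval then contains both $\psi(P)$ and $\psi(P)+t\Delta$ with probability at least $(1-2\gamma)/2$. It is not consistent. ∎

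### Proof of Theorem 9(a)

Put $d=N_2^{-1/4}$ and $\eta=h/2$. Define $g$ by $g(0)=g'(0)=0$ and
$$g''(x)=\frac1{d^2+x^2}.$$
Then $|g'|\le2/d$ and $\int g''=\pi/d$. Let $\ell$ equal one on $(-\infty,d]$, equal zero on $[2d,\infty)$, and be linear in between.

*Step 1: majorants.* For a working value $v\in[0,\bar a]$, write $x=U-v$ and $\xi=W-v$. Thus $T\le1$ exactly when $x\le\xi$. Set
$$R=2\eta^{-2}\{g(x)-2g(x-\eta\xi)+g(x-2\eta\xi)\}=2\xi^2E_\Sigma\,g''(x-\eta\xi\Sigma_2)\ge0.$$
Suppose that $x$ and $\xi$ have the same sign and $d\le|x|\le|\xi|$. Then $|x-\eta\xi\Sigma_2|\le|\xi|$, so $R\ge2\xi^2/(d^2+\xi^2)\ge1$. Consequently every unit satisfies
$$1\{T\le1\}\le\ell(x)+R,\qquad1\{T>1\}\le\ell(-x)+R. \tag{12}$$

Note that $x-j\eta\xi=U_j-(1-j\eta)v$. In the right sides of (12), replace each $U_j$ by $\tilde U_j$ and add
$$\beta\,(1\{T\le h\}+1\{U>\bar a\}),\qquad\beta=1+\frac{16\bar a}{\eta^2d}.$$
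Call the resulting observable functions $\Psi^+$ and $\Psi^-$. Outside the event $\mathcal E=\{T\le h\}\cup\{U>\bar a\}$, nothing has changed. On $\mathcal E$, both functions lie between $1$ and $3\beta$. They therefore still dominate the indicators in (12).

Use half of the units to estimate the mean of the observable function $(\tilde U_0-\tilde U_2)/h$ by its statistic $\bar V$. Let $v$ be this pilot estimate, clipped to $[0,\bar a]$. From the other half, compute
$$\hat\psi^+=\mathrm{UB}_{\gamma/2}(\Psi^+),\qquad\hat\psi^-=1-\mathrm{UB}_{\gamma/2}(\Psi^-).$$
Conditioning on the first half shows that the interval is honest.

*Step 2: the pilot estimate and the means.* Let $P$ be log-normal with $W\equiv w$. Since $h\le K^{-c_0}$, the probability $P(\mathcal E)$ is smaller than every power of $1/K$. All our weights are bounded by powers of $K$, so contributions from $\mathcal E$ are negligible.

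We will use the bounds
$$\int_0^{\bar a}\frac{P(U>a)}{\omega(a)}\,da\le C,\qquad\int_0^{\bar a}\frac{P(a<U\le a+hw)}{\omega(a)}\,da\le Ch,\qquad\sup_{a<\bar a}\frac{P(U>a)}{\omega(a)}\le C. \tag{13}$$
They follow from $1/\omega(a)\le(1+a)^2$ and $EU^3<\infty$.

The pilot function equals $w$ outside $\mathcal E$. By (13), its statistic has second moment $O(h^{-1})$ in class $\mathcal A$ and $O(h^{-2})$ in class $\mathcal C$. Hence
$$v-w=O_P(N_1^{-1/2})=O_P(hd^2).$$
We may therefore condition on a value of $v$ with $|v-w|\le d$. The density of $U$ is bounded, so $ER\le C(w-v)^2/d\le Cd$. Thus
$$E\Psi^++E\Psi^--1\le P(|U-v|\le2d)+2ER+6\beta P(\mathcal E)\le Cd. \tag{14}$$

*Step 3: sampling error.* The term involving $\ell$ contributes $O(1/d)$ to $EV^2$. This is $O(Kd^2)$, because $Kd^4\ge1$ and $d\le1$. The other weights in group 3 are
$$c_j(a)=2\eta^{-2}e_j\,g'\{a-(1-j\eta)v\},\qquad(e_0,e_1,e_2)=(1,-2,1),$$
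and they satisfy $|c_j|\le C/(h^2d)$. In class $\mathcal C$, the first bound in (13) shows that they contribute at most $Ch^{-4}d^{-2}=CKd^2$.

In class $\mathcal A$, there are three cases.

- A unit that fails before the switch contributes zero.
- Units that fail at the use condition contribute at most $Ch^{-3}d^{-2}$, by the second bound in (13).
- A surviving unit has weight $c_*=\sum_jc_j$. Since $g'$ has total variation $\pi/d$, we have $\|c_*\|_1\le C/(hd)$. Hence $\int c_*^2\le Ch^{-3}d^{-2}$, and the third bound in (13) applies.

Thus $EV^2\le CKd^2$ in both classes. Finally, we may take $B=C\bar a^2/(h^2d)$. Since $Kh^2\ge N_2/h$,
$$B/K\le C\bar a^2hd^3=o(d).$$
Equations (7) and (14) show that the length is $O_P(d)$. ∎

### Proof of Theorem 9(b)

Let $W\equiv w$, and let $f$ be the density of $U$. Choose an integer $n\ge2$ with $N_n\to0$. Let $\nu$ be the uniform law on $[-1,1]$, and let $\delta_0$ be the point mass at zero. The Legendre polynomial $L_n$ satisfies $|L_n|\le1$ on $[-1,1]$ and is $\nu$-orthogonal to polynomials of degree less than $n$.

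Choose $\chi\in C_c^\infty(0,\infty)$ with $0\le\chi\le f$ and $\chi\ge c_1>0$ near $w$. The function $H(x)=\int_x^1L_n\,d\nu$ is not identically zero on $(-1,1)$. Hence there is $\kappa\in C_c^\infty(-1,1)$ with $|\kappa|\le c_1$ and $c_2=\int\kappa H>0$.

For small $t>0$, let $Q$ be the law of $(U,w+t\xi)$, where $(U,\xi)$ has law
$$\{f(u)-\chi(u)\}\,du\,\delta_0(d\xi)+\Big\{\chi(u)+\kappa\Big(\frac{u-w}t\Big)L_n(\xi)\Big\}\,du\,\nu(d\xi).$$
This measure is nonnegative and has total mass one. Since $\nu$ has mean zero,
$$\psi(Q)-\psi(P)=\int\!\!\int_w^{w+t\xi}\chi(u)\,du\,\nu(d\xi)+t\int\kappa H=c_2t+O(t^2). \tag{15}$$

Put $D=Q-P$ and $y=a+bw$. For small $h$ and $t$, the function $S_D$ vanishes when $a$ lies outside a fixed compact subinterval of $(0,\infty)$. Differentiation gives
$$\partial_aS_D=-\int\{\chi(y+bt\xi)-\chi(y)\}\,d\nu-\int\kappa\Big(\frac{y-w}t+b\xi\Big)L_n(\xi)\,d\nu,$$
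$$\partial_bS_D=w\,\partial_aS_D-t\int\xi\,\chi(y+bt\xi)\,d\nu-t\int\xi\,\kappa\Big(\frac{y-w}t+b\xi\Big)L_n(\xi)\,d\nu.$$
Expand in $\xi$, using $\int\xi\,d\nu=0$ and the orthogonality of $L_n$. We obtain
$$|\partial_aS_D|\le C(h^2t^2+h^n),\qquad|\partial_bS_D|\le C(ht^2+h^{n-1}).$$
Lemma 3, with $\rho=C(ht^2+h^{n-1})$, bounds the divergence by $C(N_2t^4+N_n)$.

Take $t=c_3N_2^{-1/4}$, with $c_3$ so small that Pinsker's inequality bounds the total variation distance by $\delta$ for large $K$. Under $P$, an honest interval then contains both $\psi(P)$ and $\psi(Q)$ with probability at least $1-2\gamma-\delta$. By (15), these values differ by at least $\tfrac12c_2c_3N_2^{-1/4}$ for large $K$. ∎
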